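# On admissible minimax estimation of a scale parameter under double type-II censoring and Pólya frequency errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best affine equivariant estimator (BAEE) of an exponential scale parameter is known to be inadmissible when the sample is doubly type-II censored. We construct an explicit generalized Bayes estimator that dominates the BAEE for every real value of the unknown location and is admissible among all estimators. The result holds for every sample size, every number of missed early failures, and a class of losses that includes the quadratic, entropy and symmetric losses. It follows from an extension of the Brewster–Zidek–Proskin theorem on the normal variance to Pólya frequency errors, which need not be symmetric. The estimator contains one constant, and it is minimax if and only if this constant solves a scalar equation. We prove that a solution always exists. We also show that, under left censoring, the usual truncated and smooth improvements are themselves inadmissible.

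**Keywords:** Doubly type-II censored sample, Admissibility, Minimaxity, Generalized Bayes estimator, Total positivity, Self-decomposability.

## 1. Introduction

A life test often misses its earliest failures and ends before its last ones. Of $n$ lifetimes one then sees only $X_{(a)}<\dots<X_{(b)}$, where $1\le a<b\le n$. Suppose that the lifetimes are exponential with unknown location $\mu\in\mathbb R$ and unknown scale $\sigma>0$. A sufficient statistic is
$$X=X_{(a)},\qquad V=\sum_{j=a+1}^{b}(n-j+1)(X_{(j)}-X_{(j-1)}).$$
Here $X$ and $V$ are independent, $V/\sigma\sim Gamma(m,1)$ with $m=b-a$, and $(X-\mu)/\sigma$ has density
$$f(x)\propto(1-e^{-x})^{a-1}e^{-(n-a+1)x},\qquad x>0. \tag{1.1}$$

Stein [19] discovered that the BAEE of a normal variance is inadmissible, and Brown [6] found the same phenomenon in general location-scale families. In the normal case the search for improvements has an end point. Brewster and Zidek [5] gave a dominating generalized Bayes estimator, and Proskin [17] proved it admissible; see [14] for a review.

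For complete exponential samples, improvements are due to Arnold [1], Zidek [21] and Brewster [4]. Kubokawa [13] unified such results through an integral expression of the risk difference (IERD). Under double censoring, Elfessi [9] proved that the BAEE is inadmissible, Madi [15] gave a smoother improvement, and Tripathi et al. [20] treated linear functions of $\mu$ and $\sigma$. Bajpai and Patra [2], whose paper is our starting point, obtained several families of improvements for two doubly censored samples with ordered scales. Recent related work includes [12] and [16].

To our knowledge, no admissible improvement has been exhibited for $a\ge2$ and $\mu\in\mathbb R$, even for one sample. Complete class theory shows that one exists, but does not identify it. The obstacle is specific to left censoring. The Brewster–Zidek construction starts from a parameter value at which $|X|$ is smallest in likelihood ratio order. For $a\ge2$, the law of $X/\sigma$ given $X>0$ keeps decreasing in that order as $\mu/\sigma\to-\infty$. Working with the limiting law gives improvements that act only on $X>0$, and Theorem 5.2 shows that these are inadmissible.

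We instead build the estimator at a finite point $\mu/\sigma=-\beta$ and shrink for both signs of $X$. When $\mu/\sigma$ leaves this point, one sign gains and the other loses. We choose $\beta$ so that the two effects cancel to first order. Total positivity of order three then turns this local condition into dominance on the whole parameter space.

We work with the general model
$$X=\mu+\sigma\xi,\qquad V=\sigma G,\qquad \mu\in\mathbb R,\ \sigma>0. \tag{1.2}$$
The variables $\xi$ and $G$ are independent, and $G$ has a positive density $p$ on $(0,\infty)$. The density $f$ of $\xi$, with distribution function $F$, satisfies the following conditions.

**(F1)** $f$ is continuous on $\mathbb R$ and continuously differentiable on $\{f>0\}$. Also $\det[f(t_i-\rho_j)]_{i,j\le k}\ge0$ for $k\le3$, whenever $t_1<\dots<t_k$ and $\rho_1<\dots<\rho_k$.

**(F2)** $\xi$ is self-decomposable. That is, for each $c\in(0,1]$ there is a variable $\xi_c$, independent of $\xi$, such that $c\xi+\xi_c$ has the law of $\xi$.

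The case $k=2$ of (F1) says that $f$ is log-concave. Hence $\{f>0\}$ is an interval $(\ell,\ell')$, $f$ is bounded with at most exponential tails, and $f$ is absolutely continuous with integrable derivative.

The loss of an estimate $d$ is $L(d/\sigma)$, where $L$ satisfies the following conditions.

**(L1)** $L\ge0$ is twice continuously differentiable and $L(1)=0$. For some real $\alpha$, the function $\Lambda(t)=t^{1-\alpha}L'(t)$ has a positive derivative.

**(L2)** For every compact $Y\subset(0,\infty)$, the function $K(v)=\sup_{y\in Y}\{1+L(yv)+v|L'(yv)|\}$ satisfies $E[K(G)(1+G+\ln^2G)]<\infty$.

Thus $L$ is strictly convex in $t^\alpha$, or in $\ln t$ if $\alpha=0$, and $L'(t)$ has the sign of $t-1$.

**Example 1.1.** Let $G\sim Gamma(m,1)$.

1. The quadratic loss $L_1(t)=(t-1)^2$ and the entropy loss $L_2(t)=t-\ln t-1$ satisfy (L1) and (L2) for $m\ge1$.
2. The symmetric loss $L_3(t)=t+1/t-2$ satisfies them for $m\ge2$, which is needed for the BAEE to have finite risk.
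3. The loss $\ln^2t$ is covered with $\alpha=0$. Also (L1) is preserved when $L(t)$ is replaced by $L(t^r)$, $r\ne0$. So powers of $\sigma$, including the hazard rate, are covered subject to (L2).

**Lemma 1.1.** *Let $0\le w(v)\le C(1+v)$, with $w$ not almost everywhere zero. Then $E[GL'(yG)w(G)]$ has a unique zero $y_w>0$, and it has the sign of $y-y_w$. If $\tilde w=gw$ is another such function and $g$ is nondecreasing, then $y_{\tilde w}\le y_w$. If $g$ is nonincreasing, then $y_{\tilde w}\ge y_w$. These inequalities are strict if $w>0$ and $g$ is nonconstant.*

**Proof:** Multiplying the expectation by $y^{1-\alpha}$ gives $E[G^\alpha\Lambda(yG)w(G)]$, which is continuous and strictly increasing in $y$. By dominated convergence, the contribution of $\Lambda_+$ vanishes as $y\to0$ and that of $\Lambda_-$ vanishes as $y\to\infty$. This gives the zero. The comparisons follow from
$$E[GL'(y_wG)\tilde w(G)]=E\big[GL'(y_wG)w(G)\{g(G)-g(1/y_w)\}\big],$$
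where the integrand has constant sign. $\blacksquare$

Define $c_0$ and $c_1$ by
$$E[GL'(c_0G)]=0,\qquad E[G^2L'(c_1G)]=0 .$$
Then $c_1<c_0$. The BAEE is $\delta^0=c_0V$, and its risk is the constant $R_0=EL(c_0G)$.

A density is a *Pólya frequency density* if the determinants in (F1) are nonnegative for every $k$.

**Lemma 1.2** (Schoenberg [18]). *The Pólya frequency densities are exactly the densities of*
$$\gamma_0+\gamma_1N+\sum_j\theta_j(E_j-1),\qquad 0<\gamma_1^2+\sum_j\theta_j^2<\infty,$$
*where $N$ is standard normal, the $E_j$ are standard exponential, and all these variables are independent.*

All these laws satisfy (F2). The normal law does so, and a standard exponential variable has the law of $cE+I_cE'$, where $E,E'$ are standard exponential, $I_c\sim Bernoulli(1-c)$, and the three are independent.

If $\gamma_1\neq0$ or at least three $\theta_j$ are nonzero, the characteristic function is $O(|s|^{-3})$, so $f\in C^1(\mathbb R)$. Two exponentials of the same sign also give the smoothness in (F1), by direct calculation. Therefore (F1) and (F2) hold for every Pólya frequency density other than the one-sided and two-sided exponential densities. In particular they hold for (1.1) when $a\ge2$, since then $\xi=\sum_{j\le a}E_j/(n-j+1)$.

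Section 2 defines the estimators and states the main theorem. Section 3 proves dominance, and Section 4 proves admissibility. Section 5 treats the doubly censored sample in detail, and Section 6 covers other sampling schemes.

## 2. A class of generalized Bayes estimators

For $\beta\in(\ell,\ell')$ put
$$H_\beta(t)=|F(\beta+t)-F(\beta)|,\qquad J_\beta(z,y)=E[GL'(yG)H_\beta(zG)].$$
For $z\ne0$, let $\phi_\beta(z)$ be the unique zero of $J_\beta(z,\cdot)$. Consider the estimator
$$\delta_\beta=\phi_\beta(Z)V,\qquad Z=X/V. \tag{2.1}$$

**Lemma 2.1.** *The function $\phi_\beta(z)$ is continuous in $(\beta,z)$ for $z\neq0$, and it tends to $c_0$ as $|z|\to\infty$. There are constants $y_0,C>0$, locally uniform in $\beta$, such that for $z\ne0$ and $v>0$,*
$$y_0\le\phi_\beta(z)<c_0,\qquad C^{-1}\min(1,v)\le\frac{H_\beta(zv)}{H_\beta(z)}\le C\max(1,v). \tag{2.2}$$

**Proof:** Continuity follows from that of $J_\beta$ and the sign statement in Lemma 1.1. The function $v\mapsto H_\beta(zv)$ is nondecreasing and nonconstant, so $\phi_\beta(z)<c_0$. As $z\to\pm\infty$, $J_\beta(z,y)$ tends to a positive multiple of $E[GL'(yG)]$. This gives the limit.

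Since $f$ is bounded, continuous and positive at $\beta$, $H_\beta(t)$ lies between two positive multiples of $\min(1,|t|)$. This proves the second part of (2.2). It follows that
$$\frac{y^{1-\alpha}J_\beta(z,y)}{H_\beta(z)}\le CE[G^\alpha\Lambda_+(yG)(1+G)]-C^{-1}E[G^\alpha\Lambda_-(yG)\min(1,G)].$$
The right side does not depend on $z$ and is negative for small $y$. This gives $y_0$. $\blacksquare$

Define the *balance function*
$$B(\beta)=\int_{-\infty}^{\infty}E\big[L\big(\phi_\beta(t/G)G\big)\big]\,f'(\beta+t)\,dt. \tag{2.3}$$
It depends only on $f$, $p$ and $L$.

**Theorem 2.2.** *Assume (F1), (F2), (L1) and (L2) in the model (1.2).*

1. *Every $\delta_\beta$ is generalized Bayes and is admissible among all estimators, including randomized ones.*
2. *The equation $B(\beta)=0$ has a solution in $(\ell,\ell')$.*
3. *$\delta_\beta$ is minimax if and only if $B(\beta)=0$. In that case its risk equals that of the BAEE when $\mu=-\beta\sigma$, and is strictly smaller at every other $(\mu,\sigma)$.*

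**Remark 2.1.** If $f$ is symmetric, then $B(0)=0$. For normal $\xi$ and chi-distributed $G$, the estimator with $\beta=0$ is that of Brewster and Zidek. Theorem 2.2 therefore recovers the dominance and admissibility of that estimator [5, 17].

## 3. Improvement over the BAEE

Fix $\beta$, and omit it from subscripts when convenient. Write
$$q(t)=f(\beta+t),\qquad I=\{q>0\},\qquad \psi=-q'/q\ \text{ on } I.$$
The function $\psi$ is continuous and nondecreasing.

Given $X/\sigma=t$, the reduction in risk achieved by $\delta_\beta$ is the bounded function
$$\kappa(t)=R_0-EL(\phi(t/G)G)=\int_{0}^{c_0}k(t,y)\,dy, \tag{3.1}$$
where $k(t,y)=E[GL'(yG)\mathbf 1\{\phi(t/G)<y\}]$. So the risk of $\delta_\beta$ is $R_0-D(\rho)$, with $\rho=\mu/\sigma$ and
$$D(\rho)=\int\kappa(t)f(t-\rho)\,dt .$$
Since $f'$ is integrable and $\int f'=0$, the function $D$ is differentiable and
$$D'(-\beta)=-\int\kappa q'=B(\beta). \tag{3.2}$$

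### 3.1. A risk comparison without monotone shrinkage

The IERD method of [13] requires a monotone shrinkage function. Our $\phi$ need not be monotone on a half-line, because $\beta$ need not be the mode of $f$. The following variant avoids that requirement.

Call an integrable function $u$, possibly signed, *outward* on $(0,\infty)$ or on $(-\infty,0)$ if, on that half-line, $u/q$ is nondecreasing in $|t|$ within $I$ and $u\ge0$ outside $I$.

**Lemma 3.1.** *Let $u$ be outward on $(0,\infty)$ and let $0<y<c_0$. Then*
$$\int_0^\infty k(t,y)u(t)\,dt\ge0 .$$
*The inequality is strict if $y>\inf_{z>0}\phi(z)$ and $u$ is not almost everywhere a constant multiple of $q$ on $(0,\infty)$. The corresponding statements hold on $(-\infty,0)$.*

**Proof:** Let $Q$ and $U$ be the measures with densities $q$ and $u$. The set
$$\{z>0:\phi(z)<y\}=\{z>0:J(z,y)>0\}$$
is open and bounded. Let $S=(z_1,z_2)$ be one of its components. Then $J(z_1,y)=J(z_2,y)=0$. This includes the case $z_1=0$, since $H(0)=0$. Subtracting the two equations gives
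$$E[GL'(yG)\,Q(GS)]=0. \tag{3.3}$$

Let $t^*=\sup I$. We have $Q(vS)>0$ exactly when $vz_1<t^*$. On this range,
$$\frac{U(vS)}{Q(vS)}=\frac{U(vS\cap I)}{Q(vS\cap I)}+\frac{U(vS\setminus I)}{Q(vS)}$$
is nondecreasing in $v$. Indeed, the first term averages the nondecreasing function $u/q$ over an interval whose end points move to the right. The second term is zero while $vz_2\le t^*$. After that, its numerator is nondecreasing and its denominator is nonincreasing. Beyond this range, $Q(vS)=0\le U(vS)$.

The point $v_0=1/y$ lies in the range, since otherwise the left side of (3.3) would be negative. Put $A=U(v_0S)/Q(v_0S)$. Then $U(vS)-AQ(vS)$ is nonpositive for $v<v_0$ and nonnegative for $v>v_0$. By (3.3),
$$E[GL'(yG)U(GS)]=E\big[GL'(yG)\{U(GS)-AQ(GS)\}\big]\ge0. \tag{3.4}$$
Summing over the components and applying Fubini's theorem proves the inequality.

If $y>\inf_{z>0}\phi(z)$, there is at least one component. Suppose that equality holds in (3.4). By continuity, $W(t)=\int_0^t(u-Aq)$ then satisfies $W(vz_2)=W(vz_1)$ for every $v>0$. Iterating gives $W(t)=W(t(z_1/z_2)^j)\to0$ as $j\to\infty$. So $u=Aq$ almost everywhere on $(0,\infty)$. The negative half-line is treated by reflection. $\blacksquare$

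Integrating over $y$ in (3.1), we obtain
$$\int\kappa u\ge0\quad\text{whenever $u$ is outward on both half-lines.} \tag{3.5}$$
The inequality is strict unless $u$ is a multiple of $q$ on each half-line. Taking $u=\pm q$ gives
$$D(-\beta)=0. \tag{3.6}$$

### 3.2. From local balance to global improvement

The shifted density $f(\cdot-\rho)$ is in general outward on only one half-line. We repair this by adding a multiple of $q'$. The use of third-order total positivity here parallels its use for two-sided tests by Karlin [11].

**Theorem 3.2.** *If $\rho\ne-\beta$ and $(\rho+\beta)B(\beta)\ge0$, then $D(\rho)>0$.*

**Proof:** Put $\Delta=\rho+\beta$ and $r(t)=q(t-\Delta)/q(t)$ on $I$. By log-concavity, $r$ is nondecreasing if $\Delta>0$ and nonincreasing if $\Delta<0$.

Take $t_1<t_2<t_3$ in $I$ and $0<h<|\Delta|$. By (F1), the determinant with rows
$$\big(q(t_i+h),\ q(t_i),\ q(t_i-\Delta)\big)$$
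is nonnegative. For $\Delta<0$ this uses a cyclic permutation of the columns, which preserves the sign. Subtract the second column from the first, divide by $h$, and let $h\downarrow0$. Then divide row $i$ by $q(t_i)$. The result is
$$\det\big[\,1,\ \psi(t_i),\ r(t_i)\,\big]_{i=1,2,3}\ge0. \tag{3.7}$$

Consider the plane curve $P(t)=(\psi(t),r(t))$. Its nonzero chords $P(t')-P(t)$, $t<t'$, have angles in $[0,\pi/2]$ if $\Delta>0$, and in $[-\pi/2,0]$ if $\Delta<0$. Inequality (3.7) says that, of two consecutive chords, the later has an angle at least as large.

The same is then true of any two chords over disjoint parameter intervals. To see this, compare each with the chord joining them, or apply (3.7) directly if that chord is zero.

Hence there is an angle $\vartheta$ in the same quadrant that is at least as large as all chord angles on $I\cap(-\infty,0)$ and at most as large as all chord angles on $I\cap(0,\infty)$. Equivalently, $r\cos\vartheta-\psi\sin\vartheta$ is nonincreasing for $t<0$ and nondecreasing for $t>0$. Since $\cos\vartheta\ge0$, the function
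$$u(t)=q(t-\Delta)\cos\vartheta+q'(t)\sin\vartheta$$
is outward on both half-lines.

Suppose that $u$ were a multiple of $q$ on each half-line. Continuity at $0$ would make the two constants equal, say to $A$. Taking Fourier transforms would give $e^{i\Delta s}\cos\vartheta-is\sin\vartheta=A$ for $s$ near $0$. The first two derivatives at $s=0$ would then give $\cos\vartheta=\sin\vartheta=0$, which is impossible.

Thus (3.5) is strict. By (3.2),
$$D(\rho)\cos\vartheta>B(\beta)\sin\vartheta\ge0 .$$
It follows that $\cos\vartheta>0$ and $D(\rho)>0$. $\blacksquare$

### 3.3. Solving the balance equation

**Theorem 3.3.** *The function $B$ is continuous on $(\ell,\ell')$, positive near $\ell$ and negative near $\ell'$.*

**Proof:** By Lemma 2.1, $\kappa_\beta(t)$ is continuous in $\beta$ and is bounded locally uniformly in $\beta$. Translation of $f'$ is continuous in $L^1$. So $B$ is continuous. Replacing $\xi$ by $-\xi$ replaces $B(\beta)$ by $-B(-\beta)$, so it suffices to treat the end point $\ell$.

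*Case 1: $\ell=-\infty$.* The function $EL(yG)$ is strictly decreasing on $(0,c_0)$ and tends to $L(0+)$ as $y\to0$. We can therefore fix $c\in(0,1)$ with $L(c)>R_0$.

Take $\sigma=1$ and $\rho=c|\beta|$, and let $\beta\to-\infty$. For fixed values of $\xi$ and $V$, we have $H_\beta(Zv)\to\mathbf 1\{v>V/c\}$ for $v\ne V/c$. Hence, with $y=c/V$,
$$J_\beta(Z,y)\to\int_{1/y}^\infty vL'(yv)p(v)\,dv>0 .$$
So $\delta_\beta<c$ eventually. By Fatou's lemma the risk eventually exceeds $R_0$, that is, $D(\rho)<0$. Since $\rho+\beta<0$, Theorem 3.2 forces $B(\beta)>0$.

*Case 2: $\ell$ is finite.* Split $B=-\int\kappa q'$ into the integrals $B_-$ and $B_+$ over the negative and positive half-lines.

Let $\beta$ lie below the mode of $f$. For $z<0$, $H_\beta(zv)/v$ is nonincreasing in $v$, so $\phi_\beta(z)\ge c_1$ by Lemma 1.1. Thus $\kappa_\beta$ is bounded on $(-\infty,0)$ uniformly in $\beta$. It follows that $|B_-(\beta)|\le Cf(\beta)\to0$ as $\beta\downarrow\ell$.

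On the positive side,
$$B_+(\beta)=\int_0^{c_0}T_\beta(y)\,dy,\qquad T_\beta(y)=-\int_0^\infty k_\beta(t,y)f'(\beta+t)\,dt .$$
The function $-q'=q\psi$ is outward on $(0,\infty)$, so $T_\beta\ge0$ by Lemma 3.1.

For $z>0$, the definition of $\phi_\beta(z)$ and the proof of Lemma 3.1 remain valid at $\beta=\ell$. At this value $\psi$ is nonconstant on $I$, because $f(\ell)=0$. So $T_\ell(y)>0$ for $y$ close to $c_0$.

As $\beta\downarrow\ell$, we have $\phi_\beta(z)\to\phi_\ell(z)$ for $z>0$. The set $\{z>0:\phi_\ell(z)=y\}$ is null for all but countably many $y$. For such $y$, bounded convergence and continuity of translation in $L^1$ give $T_\beta(y)\to T_\ell(y)$. Fatou's lemma now gives $\liminf_{\beta\downarrow\ell}B_+(\beta)>0$. $\blacksquare$

## 4. Admissibility and minimaxity

### 4.1. Reduction to two ordered scale parameters

For $0<\sigma\le\tau$, let the location be random:
$$\mu=\tau(\xi_{\sigma/\tau}-\beta). \tag{4.1}$$
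By (F2), the resulting mixture of the distributions (1.2) is
$$V=\sigma G,\qquad X=\tau(\xi-\beta),\qquad \sigma\le\tau, \tag{4.2}$$
with $G$ and $\xi$ independent. The unknown location has become an order restriction between two scales. In the normal case this is the familiar variance components representation.

Give $(\sigma,\tau)$ the prior $d\sigma\,d\tau/(\sigma\tau)$ on $\{\sigma\le\tau\}$. We have
$$\int_\sigma^\infty\tau^{-2}q(x/\tau)\,d\tau=H(x/\sigma)/|x| .$$
So the marginal density $\bar p(x,v)$ is finite and positive for $x\ne0$ and $v>0$. The posterior density of $G=v/\sigma$ is proportional to $p(g)H(zg)$, where $z=x/v$. By Lemma 1.1, $\delta_\beta$ is the unique minimizer of the posterior risk. Thus it is generalized Bayes for this prior combined with (4.1).

Write $\langle\cdot\rangle$ for posterior expectation. By (2.2), the posterior density of $G$ lies between
$$C^{-1}p(g)\min(1,g)\quad\text{and}\quad Cp(g)(1+g), \tag{4.3}$$
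where $C$ does not depend on the data.

### 4.2. Approximation by proper priors

We use Blyth's method [3], with the logarithmic cut-off that is standard in two dimensions; see [7]. For earlier admissibility results with two ordered parameters, see Cohen and Sackrowitz [8].

Put $\theta=(\ln\sigma,\ln\tau)$ and, for $N\ge2$,
$$h_N(\theta)=\min\{1,(1-\ln|\theta|/\ln N)_+\}.$$
Then $h_N\uparrow1$ and $\int_{\mathbb R^2}|\nabla h_N|^2=2\pi/\ln N$. Define
$$r_N(x,v)=\langle h_N^2L(\phi(z)G)\rangle-\inf_{y>0}\langle h_N^2L(yG)\rangle .$$
The integral $\int r_N\bar p$ is the excess Bayes risk of $\delta_\beta$ under the finite prior $h_N^2\,d\theta$ on $\{\sigma\le\tau\}$.

**Lemma 4.1.** *We have $\int r_N\,\bar p\,dx\,dv\le C/\ln N$.*

**Proof:** Take $K$ as in (L2) with $Y=[y_0/2,2c_0]$. Fix the data and write
$$h=h_N(\theta),\qquad h_*=h_N(\ln v,\ln|x|),\qquad e=h-h_*,\qquad \eta^2=\langle e^2K(G)\rangle .$$
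We first show that $r_N\le C\eta^2$. All constants below are independent of $N$ and of the data.

Let $\chi(g)=\min\{1,\inf_{y\in Y}g^{\alpha+1}\Lambda'(yg)\}$, which is positive. By (4.3), $\langle K\rangle\le C$ and $\langle\chi\rangle\ge c>0$.

The function $W(y)=\langle h^2G^\alpha\Lambda(yG)\rangle$ is nondecreasing, and $y^{\alpha-1}W(y)$ is the derivative of $\langle h^2L(yG)\rangle$. Since $\langle G^\alpha\Lambda(\phi G)\rangle=0$, the Cauchy–Schwarz inequality gives
$$|W(\phi)|\le C\langle(2h_*|e|+e^2)K\rangle\le C(h_*\eta+\eta^2).$$
Also $h^2\ge h_*^2/2-e^2$. So the difference quotients of $W$ on $Y$ are at least
$$\langle h^2\chi\rangle\ge ch_*^2/2-\eta^2 .$$

Let $\epsilon_0$ be a sufficiently small constant. If $\eta<\epsilon_0h_*$, the last two bounds show that $W$ has a zero $y^*\in Y$ with $|y^*-\phi|\le C\eta/h_*$. This zero minimizes $\langle h^2L(yG)\rangle$. Since $W$ is monotone,
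$$r_N\le C|W(\phi)|\,|y^*-\phi|\le C\eta^2 .$$
If $\eta\ge\epsilon_0h_*$, then $r_N\le\langle h^2K\rangle\le Ch_*^2+2\eta^2\le C\eta^2$.

In the model (4.2) we have $(\ln V,\ln|X|)=\theta+\zeta$, where $\zeta=(\ln G,\ln|\xi-\beta|)$. Therefore
$$\int\eta^2\bar p\le E\Big[K(G)\int_{\mathbb R^2}\{h_N(\theta)-h_N(\theta+\zeta)\}^2d\theta\Big]\le\frac{2\pi}{\ln N}E[K(G)|\zeta|^2].$$
The last expectation is finite by (L2), because $f$ is bounded with at most exponential tails. $\blacksquare$

**Proof of Theorem 2.2:** Suppose that the risk of $\delta'$ is nowhere larger than that of $\delta_\beta$ in (1.2). Integrating over (4.1), the same holds in (4.2). Put
$$r_N'=\langle h_N^2L(\delta'/\sigma)\rangle-\inf_{y>0}\langle h_N^2L(yG)\rangle\ge0 .$$
If $\delta'$ is randomized, its loss is also averaged over the randomization. By Lemma 4.1, $\int r_N'\bar p\le\int r_N\bar p\to0$. By monotone convergence,
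$$\liminf_N r_N'\ge\langle L(\delta'/\sigma)\rangle-\langle L(\delta_\beta/\sigma)\rangle\ge0 .$$
By Fatou's lemma, the two posterior risks agree almost everywhere. The minimizer is unique, so $\delta'=\delta_\beta$ for Lebesgue almost every $(x,v)$. Every distribution in (1.2) has a density, so the two risk functions coincide. This proves part 1.

Part 2 follows from Theorem 3.3.

For part 3, we first check that the minimax risk is $R_0$. In (4.2) the risk of $\delta_\beta$ is bounded. It tends to $R_0$ as $\tau/\sigma\to\infty$, because $\phi(z)\to c_0$. The prior $h_N^2d\theta$ has total mass at least $cN^2/\ln^2N$, while each strip $0\le\ln(\tau/\sigma)\le A$ has mass $O(N)$. By Lemma 4.1, the Bayes risks of the normalized priors tend to $R_0$. So no estimator has maximum risk below $R_0$, and the BAEE attains this value.

If $B(\beta)=0$, then (3.6) and Theorem 3.2 give the stated risk comparison. If $B(\beta)\ne0$, then (3.2) and (3.6) show that $D$ is negative at some points near $-\beta$. In that case $\delta_\beta$ is not minimax. $\blacksquare$

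**Remark 4.1.** The two-sided exponential density is not differentiable at its mode, but it also yields an admissible minimax estimator. Take $\beta$ equal to the mode. Then every $f(\cdot-\rho)$ is already outward on both half-lines, so (3.5) gives dominance, and Section 4 applies unchanged. The one remaining Pólya frequency density is the one-sided exponential. It is the case $a=1$, whose smooth improvement is due to Brewster [4].

## 5. Doubly type-II censored samples

Throughout this section $a\ge2$, $f$ is given by (1.1), and $G\sim Gamma(m,1)$. By sufficiency, Theorem 2.2 gives admissibility among all estimators based on the censored sample.

### 5.1. Admissible minimax estimators for special loss functions

For $\beta>0$ define
$$M_k(z)=\int_0^\infty v^{k-1}e^{-v}H_\beta(zv)\,dv,\qquad N_k(z)=\int_0^\infty v^{k-1}e^{-v}f'(\beta+zv)\,dv .$$
For integer $k\ge1$ these are elementary functions on each half-line. Indeed, with $\lambda_j=n-j+1$,
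$$F(x)=1-\sum_{j=1}^aA_je^{-\lambda_jx}\quad(x\ge0),\qquad A_j=\prod_{l\le a,\,l\ne j}\frac{\lambda_l}{\lambda_l-\lambda_j}.$$
For example, for $z>0$,
$$M_k(z)=\Gamma(k)\sum_{j=1}^aA_je^{-\lambda_j\beta}\{1-(1+\lambda_jz)^{-k}\}.$$
For $z<0$ one splits the integral at $v=\beta/|z|$.

**Corollary 5.1.** *Let $m\ge1$ for $L_1$ and $L_2$, and let $m\ge2$ for $L_3$. In each row below, the equation has a solution $\beta>0$. For any solution, $\phi_\beta(X/V)V$ is admissible and minimax. Its risk is strictly smaller than that of the BAEE whenever $\mu\ne-\beta\sigma$, and in particular for every $\mu\ge0$.*

| Loss | $\phi_\beta$ | Equation for $\beta$ |
|---|---|---|
| $L_1$ | $M_{m+1}/M_{m+2}$ | $\int_{\mathbb R}(\phi_\beta^2N_{m+3}-2\phi_\beta N_{m+2})\,dz=0$ |
| $L_2$ | $M_m/M_{m+1}$ | $\int_{\mathbb R}(\phi_\beta N_{m+2}-N_{m+1}\ln\phi_\beta)\,dz=0$ |
| $L_3$ | $(M_{m-1}/M_{m+1})^{1/2}$ | $\int_{\mathbb R}(\phi_\beta N_{m+2}+N_m/\phi_\beta)\,dz=0$ |

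**Proof:** The second column solves $J_\beta(z,y)=0$. For the third, substitute $t=zG$ in (2.3). Terms of the loss that do not involve $\phi_\beta$ vanish because $\int f'=0$. Now apply Theorem 2.2. $\blacksquare$

The constant $\beta$ depends only on $n$, $a$, $b$ and the loss. By Theorem 3.3 it can be found by bisection before any data are observed.

### 5.2. Inadmissibility of the one-sided improvements

The usual truncated improvement equals the BAEE for $z<0$ and uses
$$\phi(z)=\min\{c_0,\ c_1(1+\lambda_az)\}\qquad\text{for } z>0 .$$
It appears, for instance, as $\delta_{2S2}$ in [2]. Its Brewster–Zidek type smoothing also equals the BAEE for $z<0$. For $z>0$ it uses the zero in $y$ of $E[GL'(yG)(1-e^{-\lambda_azG})]$; compare [9, 15]. By Lemma 1.1, both estimators satisfy the hypothesis of the next theorem.

**Theorem 5.2.** *Let $a\ge2$, and let the loss and $m$ be as in Corollary 5.1. Suppose that $\delta=\phi(Z)V$, where $\phi=c_0$ on $(-\infty,0)$ and $c_1\le\phi\le c_0$ on $(0,\infty)$. Then, for all sufficiently small $\epsilon>0$, the estimator $\delta-\epsilon V\mathbf 1\{|Z|<\epsilon\}$ has strictly smaller risk than $\delta$ at every $(\mu,\sigma)$.*

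**Proof:** Take $\sigma=1$. By convexity of $L$, the reduction in risk is at least $\epsilon T(\epsilon,\rho)$, where
$$T=E\big[GL'((c_1-\epsilon)G);\,0<X<\epsilon G\big]+E\big[GL'((c_0-\epsilon)G);\,-\epsilon G<X<0\big].$$
Suppose that $T(\epsilon_j,\rho_j)\le0$ along a sequence with $\epsilon_j\to0$. We may assume that $\rho_j/\epsilon_j\to u\in[-\infty,\infty]$.

If $u=\infty$, the second event is eventually empty. On the first event $G>\rho_j/\epsilon_j$, so the integrand is eventually positive. This is a contradiction.

Otherwise, the density of $X/\epsilon_j$ is proportional to $f(\epsilon_jx-\rho_j)$. Divide this function by $f(\epsilon_j)$ if $u$ is finite, and by $f(-\rho_j)$ if $u=-\infty$. The quotient converges to $w(x)=(x-u)_+^{a-1}$ in the first case and to $w(x)=1$ in the second. The inequality
$$f(s')/f(s)\le\max(1,s'/s)^{a-1}e^{\lambda_a|s'-s|},\qquad s>0,$$
bounds the quotient by $C(1+|x|)^{a-1}e^{|x|/2}$ for large $j$.

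By dominated convergence, positive multiples of $T(\epsilon_j,\rho_j)$ converge to
$$E\Big[G^2L'(c_1G)\,\frac1G\int_{-G}^Gw\Big]+E\Big[G\{L'(c_0G)-L'(c_1G)\}\int_{-G}^0w\Big].$$
Since $a\ge2$, $w$ is convex, so $v^{-1}\int_{-v}^vw$ is nondecreasing in $v$. By the sign argument in Lemma 1.1, the first term is nonnegative, and it is positive when $u$ is finite. The second term is nonnegative, and it is positive when $w=1$. The limit is therefore positive, which is again a contradiction. $\blacksquare$

## 6. Special sampling schemes

Suppose that the failure times have the form
$$X_{(j)}=\mu+\sigma\sum_{l\le j}E_l/\lambda_l$$
with known $\lambda_l>0$. These are the exponential generalized order statistics of Kamps [10]. If only $X_{(a)},\dots,X_{(b)}$ are observed, then
$$X=X_{(a)},\qquad V=\sum_{j=a+1}^b\lambda_j(X_{(j)}-X_{(j-1)})$$
are sufficient and follow (1.2), with $\xi=\sum_{l\le a}E_l/\lambda_l$. For $2\le a<b$, Theorem 2.2 gives an admissible minimax estimator of $\sigma$.

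### 6.1. Progressive type-II censoring

Take $\lambda_l$ to be the number of units on test just before the $l$-th failure. This covers every fixed withdrawal plan in which the first $a-1$ failure times are unobserved.

### 6.2. Record values

Take $\lambda_l=1$. This covers a sequence of upper records whose first $a-1$ values are lost. Here $F$ is the $Gamma(a,1)$ distribution function.

## 7. Conclusions

For a doubly type-II censored exponential sample, we have obtained an explicit estimator of the scale that dominates the BAEE and cannot be improved further. The construction does not need the symmetry or the likelihood ratio ordering used in the classical arguments. Third-order total positivity and one balance equation give minimaxity, and self-decomposability gives admissibility.

The results concern a single unknown location. The ordered two-sample model of [2] has two, and the planar argument of Theorem 3.2 does not extend to it directly. We have not obtained an admissible minimax estimator in that model when both samples are left censored and both locations are unrestricted. We have also not determined whether the balance equation has only one solution.
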